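# On dependence consistent attribution of Expected Shortfall and other spectral risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A systemic risk attribution splits the risk of the aggregate loss $S=Y_1+\dots+Y_d$ into charges for $d$ institutions. It is dependence consistent if no charge falls when the losses increase in the supermodular order. We characterize these attributions for fixed margins with finite means and with densities that are continuous and positive on open intervals. The risk measure is Expected Shortfall if $d=2$, and any spectral risk measure with bounded spectrum if $d\ge3$. We prove that an attribution is dependence consistent if and only if each charge is a function of the distribution of $S$ that is monotone in the convex order. No continuity, linearity or symmetry is assumed. Hence a consistent attribution cannot tell which institutions create the dependence. Under a symmetric rule, institutions with the same margin pay the same charge, even if one of them is a perfect hedge for the system. For attributions that are continuous under mixing of models, the same conclusion follows if one only requires that a group does not pay less when it becomes more dependent on the remaining institutions. Counterexamples show that the result extends neither to all spectral risk measures for $d=2$ nor to all coherent risk measures.

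## 1 Introduction

This paper is about the attribution of systemic risk to individual institutions. Two requirements are prominent in the literature on this subject.

The first is that the contributions add up to the risk of the system, so that they can serve as capital charges. It leads to the Euler rule [10, 20] and to the Shapley value [19]. For Expected Shortfall (ES), the Euler rule is the Marginal Expected Shortfall (MES) of [2].

The second requirement is *dependence consistency*: a systemic risk indicator should not fall when dependence increases. It was formulated by Mainik and Schaanning [15]. They showed that the original CoVaR of [3] violates it, whereas the version of [13] and the corresponding Conditional Expected Shortfall (CoES) satisfy it. In their conclusions they left open how risk contribution measures should be defined, and they asked for characterizations of dependence consistent functionals. Later work gives sufficient conditions for the ordering of conditional risk measures and their contribution versions [11, 18], and representations of conditional risk measures under other axioms [6].

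We determine which attributions meet both requirements. The margins are fixed, with finite means and with densities that are continuous and positive on open intervals. The risk measure is ES for $d=2$, and any spectral risk measure with bounded spectrum for $d\ge3$. In this setting, *a dependence consistent attribution depends on the copula only through the distribution of the aggregate loss* (Theorem 3.6). It may use the margins in any way, but it cannot respond to which institutions are connected to which. In the case of ES it depends only on the Value-at-Risk and the ES of the aggregate loss, and for $d=2$ only on the ES (Theorem 3.7).

The familiar failures of MES and the Shapley value therefore cannot be repaired by a better rule. The conflict is also unbounded in size. For any rule that uses more than the distribution of the aggregate loss, some increase of dependence lowers a charge by more than any prescribed multiple of the rise in total risk (Corollary 3.8).

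The closest earlier results are impossibility theorems for capital allocation. Following Young [23], Csóka and Pintér [8] show that core compatibility conflicts with monotonicity in the marginal contributions to coalitions. Guan, Tsanakas and Wang [14] show that top-down consistency and insensitivity to the shrinking of other exposures force allocation by the mean. Ararat and Feinstein [5] show that convex vector-valued risk measures ignore dependence. None of these works imposes dependence consistency. Here the exposures never change, and there is no core or convexity requirement.

The proofs rest on the fact that ES reacts to a small change of dependence only along the hyperplane on which $S$ equals its quantile. For $d\ge3$ this leads to a rigidity property in the spirit of the rank-one theorems of [4, 9], which we prove directly. For $d=2$ we use a commutator argument of the kind known from control theory.

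Section 2 introduces the setting. Section 3 contains the results and their proofs. Section 4 discusses the standard rules and gives the counterexamples, and Section 5 concludes.

## 2 Basic definitions and properties

Let $d\ge2$, and let $F_1,\dots,F_d$ be loss distributions. Throughout, **each $F_i$ has a finite mean and a density that is continuous and positive on an open interval $J_i$ and zero elsewhere.** Normal, lognormal and uniform margins qualify, as do $t$ and Pareto margins with finite mean. Put
$$J=J_1\times\dots\times J_d,\qquad J_S=J_1+\dots+J_d,\qquad s(y)=y_1+\dots+y_d .$$

A *model* is a probability measure on $J$ with margins $F_1,\dots,F_d$. The convex set of all models is $\mathcal F$. The independent model is $\Pi$, and the comonotonic model is $M$. For models $\mu,\mu'$ we write $Y\sim\mu$, $Y'\sim\mu'$, $S=s(Y)$ and $S'=s(Y')$. The segment of their mixtures is $[\mu,\mu']$.

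We write $\langle g,\nu\rangle=\int g\,d\nu$. For a signed measure $\nu$ with total mass zero and finite first moment, let
$$\|\nu\|=\sup\{\langle g,\nu\rangle: g\text{ is 1-Lipschitz for the norm }|\cdot|_1\}.$$
Then $\|\mu'-\mu\|$ is the Wasserstein distance, that is, the minimum of $\mathbb E|Y'-Y|_1$ over all couplings. On $\mathcal F$ it metrizes weak convergence.

Let $q_\mu(\alpha)=\mathrm{VaR}_\alpha(S)$ and $\mathrm{ES}_\alpha(S)=(1-\alpha)^{-1}\int_\alpha^1q_\mu(u)\,du$. For $\alpha\in(0,1)$ one has [17]
$$\mathrm{ES}_\alpha(S)=\min_t h_\mu(t),\qquad h_\mu(t)=t+\frac{\mathbb E(S-t)_+}{1-\alpha},\tag{1}$$
and the minimizers are exactly the $\alpha$-quantiles of $S$.

We say that $\mu$ *dominates* $\Pi$ if $\mu\ge c\Pi$ for some $c>0$. In this case the distribution function of $S$ is strictly increasing on $J_S$. Hence all quantiles are unique, and $\mu_n\to\mu$ implies $q_{\mu_n}(\alpha)\to q_\mu(\alpha)$ for every $\alpha\in(0,1)$.

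The risk of the system is measured by a *spectral risk measure with bounded spectrum* [1]:
$$\rho(\mu)=\int_{[0,1)}\mathrm{ES}_\alpha(S)\,\kappa(d\alpha),\qquad L:=\int_{[0,1)}\frac{\kappa(d\alpha)}{1-\alpha}<\infty,$$
where $\kappa$ is a probability measure. It satisfies
$$|\rho(\mu')-\rho(\mu)|\le L\|\mu'-\mu\|.\tag{2}$$
Let $\omega(d\alpha)=(1-\alpha)^{-1}\kappa(d\alpha)$ on $(0,1)$, and let $m_\mu$ be the image of $\omega$ under $q_\mu$. This is a measure on $\mathbb R$ with mass at most $L$.

The main results hold under the following assumption.

> **(A)** Either $d\ge3$, or $d=2$ and $\rho=\mathrm{ES}_\alpha$ for some $\alpha\in(0,1)$.

**Definition 2.1.** We write $\mu\le_{\rm sm}\mu'$ if $\langle g,\mu'-\mu\rangle\ge0$ for all Lipschitz supermodular $g$. For $i\ne j$, we write $\mu\le_{ij}\mu'$ if this inequality holds for all Lipschitz $g$ that are supermodular in $(y_i,y_j)$ when the other coordinates are fixed.

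The first relation is the usual supermodular order [16, Section 3.9]. For $d=2$, both relations equal the concordance order used in [15]. The second relation describes an increase of dependence between $Y_i$ and $Y_j$ alone. It does not change the joint law of any set of institutions that omits $i$ or $j$. With $\le_{\rm cx}$ denoting the convex order,
$$\mu\le_{ij}\mu'\ \Longrightarrow\ \mu\le_{\rm sm}\mu'\ \Longrightarrow\ S\le_{\rm cx}S'\ \Longrightarrow\ \rho(\mu)\le\rho(\mu').$$
Moreover, $\mu\le_{\rm sm}M$ for every model $\mu$ [21].

**Definition 2.2.** An *attribution* of $\rho$ is a map $\phi:\mathcal F\to\mathbb R^d$ with $\phi_1+\dots+\phi_d=\rho$. It is called

(a) *dependence consistent* if $\mu\le_{\rm sm}\mu'$ implies $\phi_k(\mu)\le\phi_k(\mu')$ for all $k$;

(b) *group consistent* if it is continuous on every segment in $\mathcal F$ and $\mu\le_{ij}\mu'$ implies
$$\sum_{k\in I}\phi_k(\mu)\le\sum_{k\in I}\phi_k(\mu')$$
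for every set $I$ that contains exactly one of $i$ and $j$;

(c) *blind* if $\phi(\mu)=\phi(\mu')$ whenever $S$ and $S'$ have the same distribution.

**Remark 2.3.** One may object to (a) that a bank could reasonably pay less when two *other* banks become more dependent. Property (b) allows this. It only concerns changes in which a group and its complement keep their own joint laws and become more dependent on each other.

It is useful to separate the size of a response from its sign.

**Definition 2.4.** Let $K\ge0$. A functional $\Phi:\mathcal F\to\mathbb R$ is *$K$-controlled* if it is continuous on every segment and
$$|\Phi(\mu')-\Phi(\mu)|\le K\big(\rho(\mu')-\rho(\mu)\big)\tag{3}$$
whenever $\mu\le_{ij}\mu'$ for some $i\ne j$.

Finally, we need a smooth version of the elementary transfers of [21]. For $b\in C_c^\infty(J)$ and $i\ne j$, let $\nu_{ij}[b]$ be the signed measure with Lebesgue density $\partial_i\partial_jb$. It has zero margins and a bounded density with respect to $\Pi$. Define
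$$\mathcal Rb(t)=\int b(t-y_2-\dots-y_d,\,y_2,\dots,y_d)\,dy_2\cdots dy_d ,$$
and define $\mathcal R|b|$ in the same way. Integration by parts gives
$$\langle(s-t)_+,\nu_{ij}[b]\rangle=\mathcal Rb(t).$$
Thus adding $\nu_{ij}[b]$ to a model adds $(\mathcal Rb)'$ to the distribution function of $S$. In particular, the law of $S$ is unchanged if $\mathcal Rb\equiv0$.

If $b\ge0$, and if $\mu$ and $\mu+\nu_{ij}[b]$ are both models, then $\mu\le_{ij}\mu+\nu_{ij}[b]$. Inserting $t=q_\mu(\alpha)$ in (1) for both models and integrating over $\alpha$ yields
$$0\le\rho(\mu+\nu_{ij}[b])-\rho(\mu)\le\int\mathcal Rb\,dm_\mu.\tag{4}$$

## 3 General results

Our first goal is a representation of controlled functionals in terms of the aggregate loss. It takes four lemmas. The first shows that regularity comes for free.

**Lemma 3.1.**

(a) If $\Phi$ satisfies (3) for all pairs $\mu\le_{\rm sm}\mu'$, then $\Phi$ is $K$-controlled.

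(b) If $\Phi$ is $K$-controlled, then $|\Phi(\mu')-\Phi(\mu)|\le C_0\|\mu'-\mu\|$ for all $\mu,\mu'\in\mathcal F$, where $C_0=2(d-1)KL$.

*Proof.* Part (a). Let $\mu,\eta\in\mathcal F$. Both $\mu$ and $(1-\lambda)\mu+\lambda\eta$ lie below $(1-\lambda)\mu+\lambda M$ in the supermodular order. By (2) and (3), their $\Phi$-values differ by at most $KL\lambda(\|M-\mu\|+\|M-\eta\|)$. This gives continuity on segments.

Part (b). Take an optimal coupling $(Y,Y')$ and an independent vector $W\sim\Pi$. Put
$$Z^i=(Y_1',\dots,Y_i',Y_{i+1},\dots,Y_d),\qquad Z^{i,j}=(Z^i_1,\dots,Z^i_j,W_{j+1},\dots,W_d).$$
Let $\Delta_ig(z)$ be the value of $g$ at $z$ with $z_i$ replaced by $Y_i'$, minus its value at $z$ with $z_i$ replaced by $Y_i$. Then $g(Y')-g(Y)=\sum_i\Delta_ig(Z^i)$ and $\mathbb E\Delta_ig(W)=0$. Telescoping from $Z^{i,0}=W$ to $Z^{i,d}=Z^i$ gives
$$\langle g,\mu'-\mu\rangle=\sum_i\sum_{j\ne i}\mathbb E\big[\Delta_ig(Z^{i,j})-\Delta_ig(Z^{i,j-1})\big].$$

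Each bracket is the mixed difference of $g$ over a random rectangle in the directions $i,j$, with oriented sides $Y_i'-Y_i$ and $Z^i_j-W_j$. The law of each corner belongs to $\mathcal F$. Let $\eta\in\mathcal F$ be the average of all corner laws. Splitting each expectation according to the sign of the product of the two sides, we obtain
$$\mu'-\mu=\sum_i\sum_{j\ne i}(\xi^+_{ij}-\xi^-_{ij}).$$
The signed measures $\xi^\pm_{ij}$ have the following properties:

- They have zero margins and bounded densities with respect to $\eta$.
- They are non-negative on Lipschitz functions that are supermodular in $(y_i,y_j)$.
- They satisfy $\|\xi^+_{ij}\|+\|\xi^-_{ij}\|\le2\,\mathbb E|Y_i'-Y_i|$.

Fix $\lambda\in(0,1)$. We move from $(1-\lambda)\mu+\lambda\eta$ to $(1-\lambda)\mu'+\lambda\eta$ in $N$ rounds. In each round we add the terms $\pm(1-\lambda)N^{-1}\xi^\pm_{ij}$ one at a time. After each complete round the current measure is at least $\lambda\eta$. For large $N$, all intermediate measures are therefore models, and consecutive ones are comparable in some order $\le_{ij}$. By (2) and (3), the total change of $\Phi$ is at most
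$$KL\sum_i\sum_{j\ne i}\big(\|\xi^+_{ij}\|+\|\xi^-_{ij}\|\big)\le C_0\|\mu'-\mu\|.$$
Now let $\lambda\to0$ and use continuity on segments. ∎

For a model $\eta$ that dominates $\Pi$, let $\mathcal U_\eta$ be the set of models having an $\eta$-density that is bounded and bounded away from zero.

**Lemma 3.2.** Let $\Phi$ be $K$-controlled, and let $\mu,\mu'\in\mathcal U_\eta$. There exist $\bar\mu\in[\mu,\mu']$ and a $C_0$-Lipschitz function $g$ on $J$ with
$$\Phi(\mu')-\Phi(\mu)=\langle g,\mu'-\mu\rangle\tag{5}$$
such that, for all $i\ne j$ and $b\in C_c^\infty(J)$:

(a) $|\langle g,\nu_{ij}[b]\rangle|\le K\int\mathcal R|b|\,dm_{\bar\mu}$;

(b) $\langle g,\nu_{ij}[b]\rangle\ge0$ if $b\ge0$ and $\Phi$ is non-decreasing for $\le_{ij}$;

(c) $\langle g,\nu_{ij}[b]\rangle=0$ if $\Phi$ is constant on all segments in $\mathcal U_\eta$ with direction $\nu_{ij}[b]$.

*Proof.* Let $X$ be the Banach space of signed measures with zero margins and bounded $\eta$-density, with the norm of $L^\infty(\eta)$. It contains all $\nu_{ij}[b]$. The set $\mathcal U_\eta$ is open and convex in $\eta+X$, and $\Phi$ is Lipschitz on it by Lemma 3.1.

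Lebourg's mean value theorem [7, Theorem 2.3.7] provides $\bar\mu\in[\mu,\mu']$ and a Clarke subgradient $\ell\in X^*$ of $\Phi$ at $\bar\mu$ with $\Phi(\mu')-\Phi(\mu)=\ell(\mu'-\mu)$. Being a subgradient means that, for every $\nu\in X$, the number $\ell(\nu)$ lies between the lower and upper limits of
$$\frac{\Phi(\tilde\mu+\varepsilon\nu)-\Phi(\tilde\mu)}{\varepsilon}\qquad\text{as }\tilde\mu\to\bar\mu\text{ in }\eta+X\text{ and }\varepsilon\downarrow0.\tag{6}$$

In particular, $|\ell(\nu)|\le C_0\|\nu\|$. By the Hahn–Banach theorem, $\ell$ extends with this bound to all signed measures with mass zero and finite first moment. Fix $y_0\in J$ and put $g(y)=\ell(\delta_y-\delta_{y_0})$. This function is $C_0$-Lipschitz. Since finitely supported measures are dense, $\ell(\nu)=\langle g,\nu\rangle$ for all $\nu$. This proves (5). Parts (b) and (c) follow from (6).

For (a), first let $b\ge0$. By (3) and (4), the quotient (6) for $\nu=\nu_{ij}[b]$ is at most $K\int\mathcal Rb\,dm_{\tilde\mu}$ in absolute value. This bound converges to $K\int\mathcal Rb\,dm_{\bar\mu}$, because $\bar\mu$ dominates $\Pi$ and $\mathcal Rb$ is bounded and continuous.

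For general $b$, take a smooth cutoff $0\le\chi\le1$ with compact support in $J$ that equals $1$ on the support of $b$. Put $b_n=\chi\sqrt{b^2+1/n}$. Apply the first case to the non-negative functions $(b_n+b)/2$ and $(b_n-b)/2$, and let $n\to\infty$. ∎

The next lemma handles two institutions. By Lemma 3.2, a perturbation that vanishes on the line $\{s=\mathrm{VaR}_\alpha(S)\}$ does not affect $\Phi$, provided that it leaves the law of $S$ unchanged. We show that this line can be moved, and moved back, at a cost of smaller order than the displacement.

**Lemma 3.3.** Let $d=2$ and $\rho=\mathrm{ES}_\alpha$ with $\alpha\in(0,1)$, and let $\Phi$ be $K$-controlled. If $\mathcal Rb\equiv0$, then $\Phi$ is constant on all segments in $\mathcal U_\Pi$ with direction $\nu_{12}[b]$.

*Proof.* Write $\nu[a]=\nu_{12}[a]$. Here $m_\mu$ is the point mass $(1-\alpha)^{-1}$ at $q_\mu(\alpha)$. If $\mu$ and $\mu+\nu[a]$ belong to $\mathcal U_\Pi$, Lemma 3.2 gives
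$$|\Phi(\mu+\nu[a])-\Phi(\mu)|\le\frac K{1-\alpha}\,\mathcal R|a|(\bar t)\tag{7}$$
for some $\bar t$ between the $\alpha$-quantiles of $S$ in these two models.

Fix $\mu\in\mathcal U_\Pi$ and put $t=q_\mu(\alpha)\in J_S$. Choose $a_0\ge0$ in $C_c^\infty(J)$ with $\mathcal Ra_0(t)>0$, and let $a=(s-t)a_0$. Then
$$\mathcal R|a|(x)=|x-t|\,\mathcal Ra_0(x),\qquad(\mathcal Ra)'(t)=\mathcal Ra_0(t)>0.$$
For small $|\delta|$, let $t_\delta$ be the $\alpha$-quantile of $S$ under $\mu+\delta\nu[a]$. It is continuous in $\delta$. The distribution function of $S$ in this model is continuous and takes the value $\alpha+\delta(\mathcal Ra)'(t)$ at $t$. Hence $t-t_\delta$ has the same sign as $\delta$.

Choose $c>0$ so small that, for all small $|\delta|$, the following measures lie in $\mathcal U_\Pi$:
$$\begin{aligned}
\mu^1&=\mu+\delta\nu[a],&\mu^2&=\mu^1+c\,\nu[(s-t_\delta)b],\\
\mu^3&=\mu^2-\delta\nu[a],&\mu^4&=\mu^3-c\,\nu[(s-t)b].
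\end{aligned}$$
Then $\mu^4=\mu+\varepsilon\nu[b]$ with $\varepsilon=c(t-t_\delta)$.

For every $x$ we have $\mathcal R((s-x)b)\equiv0$. Thus the second and fourth steps do not change the law of $S$, and the quantiles under $\mu,\mu^1,\mu^2,\mu^3,\mu^4$ are $t,t_\delta,t_\delta,t,t$. As $\mathcal R|(s-x)b|(x)=0$, inequality (7) shows that these two steps do not change $\Phi$. By (7) again, each of the other two steps changes $\Phi$ by at most $C|\delta|\,|t-t_\delta|$, with $C$ independent of $\delta$. Therefore
$$|\Phi(\mu+\varepsilon\nu[b])-\Phi(\mu)|\le\frac{2C}{c}\,|\delta|\,|\varepsilon|.$$

As $\delta$ ranges over any neighbourhood of $0$, the number $\varepsilon$ covers a neighbourhood of $0$. Hence the derivative of $\Phi$ in direction $\nu[b]$ exists and is zero at every $\mu\in\mathcal U_\Pi$. ∎

For $d\ge3$ we need models in which $m_\mu$ is nearly singular. The coupling in part (a) below is a special case of shift-coupling [22]; we include the short argument. The superscripts "ac" and "s" denote the absolutely continuous and singular parts with respect to Lebesgue measure.

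**Lemma 3.4.**

(a) Every model is a limit of models with bounded $\Pi$-density. It is also a limit of models in which $S$ is almost surely rational.

(b) If $\mu$ dominates $\Pi$ and $\mathbb P(S\notin\mathbb Q)\le\varepsilon$, then
$$m_\mu^{\rm ac}(\mathbb R)\le\sup\{\omega^{\rm ac}(A):\mathrm{Leb}(A)\le\varepsilon\}.$$

*Proof.* Part (a). Divide each $J_i$ into $n$ intervals of equal probability. This divides $J$ into cells $Q$. The checkerboard models $\sum_Q\mu(Q)\,\Pi(\cdot\mid Q)$ have bounded $\Pi$-densities and converge to $\mu$. The convergence persists if each $\Pi(\cdot\mid Q)$ is replaced by another distribution on $Q$ with the same margins.

Under $\Pi(\cdot\mid Q)$, the variables $Y_1$ and $Y_2+\dots+Y_d$ have densities $p_0$ and $r_0$. It suffices to couple these two densities so that the sum is rational. The coordinates $Y_2,\dots,Y_d$ can then be drawn from their conditional law given their sum.

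Enumerate $\mathbb Q=\{c_1,c_2,\dots\}$ and define recursively
$$w_k(x)=\min\{p_{k-1}(x),\,r_{k-1}(c_k-x)\},\qquad p_k=p_{k-1}-w_k,\qquad r_k=r_{k-1}-w_k(c_k-\cdot).$$
The decreasing limits $p_\infty,r_\infty$ have equal integrals, and $p_\infty(x)\,r_\infty(c-x)=0$ for all $x$ and all rational $c$. The convolution of the square integrable functions $\min(p_\infty,1)$ and $\min(r_\infty,1)$ is continuous and vanishes on $\mathbb Q$. So it vanishes everywhere, and $p_\infty=r_\infty=0$ almost everywhere. Placing mass $w_k(x)\,dx$ at $(x,c_k-x)$, for all $k$, gives the coupling.

Part (b). Let $G$ be the distribution function of $S$, and let $H$ be its countable set of atoms. Let $N$ be a Borel null set that carries $\omega^{\rm s}$. If $q_\mu(\alpha)\notin H$, then $G(q_\mu(\alpha))=\alpha$. Hence the image of $\omega^{\rm s}$ under $q_\mu$ is carried by $H\cup B$, where
$$B=\{t\in J_S\setminus H:G(t)\in N\}.$$
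We also have $\mathbb P(S\in B)=\mathrm{Leb}\{\alpha:q_\mu(\alpha)\in B\}\le\mathrm{Leb}(N)=0$. Since $\mu$ dominates $\Pi$, and $S$ has a positive density on $J_S$ under $\Pi$, the set $B$ is Lebesgue null.

Thus the image of $\omega^{\rm s}$ is singular. The image of $\omega^{\rm ac}$ is carried by $\mathbb Q$, except for the mass of the set $\{\alpha:q_\mu(\alpha)\notin\mathbb Q\}$. This set has Lebesgue measure at most $\varepsilon$. ∎

We can now prove the representation.

**Theorem 3.5.** Assume (A), let $\Phi$ be $K$-controlled, and let $\mu,\mu'\in\mathcal F$.

(a) There is a signed measure $\tau$ on $J_S$, depending on $\mu$ and $\mu'$, with total variation at most $KL$, such that
$$\Phi(\mu')-\Phi(\mu)=\int\big(\mathbb E(S'-t)_+-\mathbb E(S-t)_+\big)\,\tau(dt).\tag{8}$$
If $\Phi$ is non-decreasing for $\le_{ij}$ for some pair $i\ne j$, one can take $\tau\ge0$.

(b) If $\rho=\mathrm{ES}_\alpha$ with $\alpha\in(0,1)$, then
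$$|\Phi(\mu')-\Phi(\mu)|\le K\,|h_{\mu'}(\bar t)-h_\mu(\bar t)|,\tag{9}$$
where $\bar t$ is an $\alpha$-quantile of the aggregate loss under some $\bar\mu\in[\mu,\mu']$.

*Proof.* Part (a). *Step 1: approximation.* Choose $\hat\mu_n\to\mu$ and $\hat\mu_n'\to\mu'$ by Lemma 3.4(a).

- If $d=2$, take them with bounded $\Pi$-densities and put $\eta_n=\Pi$.
- If $d\ge3$, take them with rational aggregate loss and put $\eta_n=(\hat\mu_n+\hat\mu_n'+\Pi)/3$.

The models
$$\mu_n=(1-\tfrac1n)\hat\mu_n+\tfrac1n\eta_n,\qquad\mu_n'=(1-\tfrac1n)\hat\mu_n'+\tfrac1n\eta_n$$
belong to $\mathcal U_{\eta_n}$ and converge to $\mu$ and $\mu'$. Lemma 3.2 provides functions $g_n$ and models $\bar\mu_n$. Write $m_n=m_{\bar\mu_n}$, and normalize $g_n(y_0)=0$.

Along a subsequence, $g_n\to g$ locally uniformly, $m_n\to m$ vaguely, and $\bar\mu_n\to\bar\mu\in[\mu,\mu']$. The functions $g_n$ are uniformly Lipschitz and $\Phi$ is continuous, so (5) holds for $g$. Moreover,
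$$|\langle g,\nu_{ij}[b]\rangle|\le K\int\mathcal R|b|\,dm\tag{10}$$
for all $i\ne j$ and all $b$. The function $g$ also inherits property (b) of Lemma 3.2.

*Step 2: the mixed derivatives of $g$.* We claim that the distributional derivatives $\partial_i\partial_jg$, $i\ne j$, all equal one distribution $T$, and that $\partial_1T=\dots=\partial_dT$.

Let $d=2$ and $T=\partial_1\partial_2g$. For $\gamma\in C_c^\infty(J)$, the function $b=(\partial_1-\partial_2)\gamma$ satisfies $\mathcal Rb\equiv0$. Lemmas 3.3 and 3.2(c) give $\langle g_n,\nu_{12}[b]\rangle=0$ for all $n$. Hence $(\partial_1-\partial_2)T=0$.

Now let $d\ge3$. Take distinct $i,j,k$, and put $D=\partial_j-\partial_k$. This operator annihilates every function of $s$. For $\gamma\in C_c^\infty(J)$ and $\Theta\in C^\infty(\mathbb R)$ define
$$b_1=\gamma-\partial_k\big(\Theta(s)\gamma\big)=(1-\Theta'(s))\gamma-\Theta(s)\partial_k\gamma,\qquad b_2=\Theta(s)D\gamma.$$
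Since $D(\Theta(s)\gamma)=b_2$, we have
$$\partial_iD\gamma=\partial_i\partial_jb_1-\partial_i\partial_kb_1+\partial_i\partial_kb_2 .$$
Lemma 3.2(a), applied to the three terms, yields
$$\Big|\int g_n\,\partial_iD\gamma\,dy\Big|\le C_\gamma\int\big(|1-\Theta'|+|\Theta|\big)\,dm_n,\tag{11}$$
where $C_\gamma$ depends neither on $n$ nor on $\Theta$.

Given $\varepsilon>0$, choose a compact Lebesgue null set $N$ with $m_n^{\rm s}(\mathbb R\setminus N)<\varepsilon$. Choose a smooth function $\theta$ with $0\le\theta\le1$, $\theta=1$ on $N$, and $\int\theta<\varepsilon$. For $\Theta(x)=\int_{-\infty}^x\theta$, the integral on the right of (11) is at most $m_n^{\rm ac}(\mathbb R)+(1+L)\varepsilon$. So the left side is at most $C_\gamma m_n^{\rm ac}(\mathbb R)$.

The model $\bar\mu_n$ dominates $\Pi$, and its aggregate loss is irrational with probability at most $1/n$. By Lemma 3.4(b), $m_n^{\rm ac}(\mathbb R)\to0$. Consequently $\partial_i\partial_jg=\partial_i\partial_kg$ for all distinct $i,j,k$. Thus all mixed derivatives equal one distribution $T$, and
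$$\partial_jT=\partial_j\partial_i\partial_kg=\partial_k\partial_i\partial_jg=\partial_kT .$$

*Step 3: integration.* The distribution $T$ is constant along the hyperplanes $\{s=t\}$, whose intersections with $J$ are convex. Hence there is a distribution $\tau$ on $J_S$ with $T(b)=\tau(\mathcal Rb)$ for all $b\in C_c^\infty(J)$.

Let $\chi\in C_c^\infty(J_S)$. Choose $b_0\ge0$ in $C_c^\infty(J)$ with $\mathcal Rb_0>0$ on the support of $\chi$, and put $b=(\chi/\mathcal Rb_0)(s)\,b_0$. Then $\mathcal Rb=\chi$ and $\mathcal R|b|=|\chi|$. By (10), $\tau$ is a signed measure with $|\tau|\le Km$. If $\Phi$ is non-decreasing for some $\le_{ij}$, the same test functions show that $\tau\ge0$.

The function
$$\psi(x)=\int\big((x-t)_+-(-t)_+\big)\,\tau(dt)$$
is Lipschitz and satisfies $\psi''=\tau$. Therefore $g-\psi\circ s$ is a Lipschitz function on the box $J$ whose mixed derivatives vanish. It is thus a sum of Lipschitz functions of single coordinates, and it has the same integral under $\mu$ and $\mu'$. Now (5) gives $\Phi(\mu')-\Phi(\mu)=\mathbb E\psi(S')-\mathbb E\psi(S)$, which is (8).

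Part (b). Here $m_n=(1-\alpha)^{-1}\delta_{t_n}$ with $t_n=q_{\bar\mu_n}(\alpha)$. As $\bar\mu_n\to\bar\mu$, the sequence $(t_n)$ is bounded, and each of its limit points $\bar t$ is an $\alpha$-quantile of the aggregate loss under $\bar\mu$. Hence $m=(1-\alpha)^{-1}\delta_{\bar t}$ for such a point. Combining $|\tau|\le Km$ with (8) gives (9). ∎

The main result of the paper follows.

**Theorem 3.6.** Assume (A). For an attribution $\phi$ of $\rho$, the following are equivalent:

(a) $\phi$ is dependence consistent;

(b) $\phi$ is group consistent;

(c) for all $\mu,\mu'\in\mathcal F$, the relation $S\le_{\rm cx}S'$ implies $\phi_k(\mu)\le\phi_k(\mu')$ for all $k$.

In particular, every dependence consistent or group consistent attribution is blind.

*Proof.* The implication (c)⇒(a) holds because $\mu\le_{\rm sm}\mu'$ implies $S\le_{\rm cx}S'$. For the other implications, let $\Delta$ denote increments from $\mu$ to $\mu'$.

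(a)⇒(b). If $\mu\le_{\rm sm}\mu'$, the increments $\Delta\phi_k$ are non-negative and sum to $\Delta\rho$. So $0\le\Delta\phi_k\le\Delta\rho$, and Lemma 3.1(a) gives continuity on segments. The inequality for groups is immediate.

(b)⇒(c). Let $\mu\le_{ij}\mu'$. If $I$ contains exactly one of $i,j$, then so does its complement. Hence
$$0\le\sum_{k\in I}\Delta\phi_k\le\Delta\rho .$$
Taking $I=\{i\}$, $I=\{j\}$, and $I=\{i,k\}$ for $k\ne i,j$, we obtain $|\Delta\phi_k|\le\Delta\rho$ for every $k$. Thus each $\phi_k$ is 1-controlled. It is also non-decreasing for $\le_{kl}$ with any $l\ne k$. By Theorem 3.5(a), formula (8) holds for $\phi_k$ with $\tau\ge0$. If $S\le_{\rm cx}S'$, its integrand is non-negative.

Finally, (c) implies blindness, since equal distributions are ordered in both directions. ∎

For Expected Shortfall, even less of the model can be used.

**Theorem 3.7.** Let $d\ge2$ and $\rho=\mathrm{ES}_\alpha$ with $\alpha\in(0,1)$.

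(a) Every dependence consistent attribution is a function of the pair $(\mathrm{VaR}_\alpha(S),\mathrm{ES}_\alpha(S))$.

(b) Suppose that $\mathcal F$ contains a model whose aggregate loss is the smallest in the convex order. Then the dependence consistent attributions are exactly the maps
$$\phi_k(\mu)=u_k\big(\mathrm{ES}_\alpha(S)\big),\qquad k=1,\dots,d,$$
where the $u_k$ are non-decreasing functions on $\rho(\mathcal F)$ with $u_1(x)+\dots+u_d(x)=x$.

The assumption in (b) always holds for $d=2$, where the countermonotonic model is the smallest. It also holds whenever some model has a constant aggregate loss. Identical normal or $t$ margins are examples for every $d$.

*Proof.* Let $\phi$ be dependence consistent. Each $\phi_k$ is 1-controlled, and hence continuous.

Part (a). Let $\mu$ and $\mu'$ have the same VaR and the same ES, say $e$. Then $h_\mu$ and $h_{\mu'}$ have a common minimizer and the common minimum $e$. If $\bar\mu$ is an interior point of $[\mu,\mu']$, every minimizer of $h_{\bar\mu}$ must therefore minimize both $h_\mu$ and $h_{\mu'}$. Applying (9) to any two interior points shows that $\phi$ is constant in the interior of the segment. By continuity, $\phi(\mu)=\phi(\mu')$.

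Part (b). Maps of the stated form are clearly dependence consistent attributions. For the converse, fix $\lambda\in(0,1)$ and consider $\mathcal F_\lambda=(1-\lambda)\mathcal F+\lambda\Pi$. On this convex set the $\alpha$-quantile of $S$ is unique and continuous. It contains a model $\mu_*$ whose aggregate loss is the smallest within $\mathcal F_\lambda$.

Let $\mu,\mu'\in\mathcal F_\lambda$ with $e:=\rho(\mu)\le\rho(\mu')$. We show that $\phi_k(\mu)\le\phi_k(\mu')$. By Theorem 3.6(c), two models with convex ordered aggregate losses and equal ES have equal charges. If $e=\rho(\mu_*)$, this gives $\phi_k(\mu)=\phi_k(\mu_*)\le\phi_k(\mu')$.

Now let $e>\rho(\mu_*)$. Parametrize the mixtures of $\mu_*,\mu,\mu'$ by a triangle in the plane. By (1), $\rho$ is concave on this triangle. Hence $\{\rho\ge e\}$ is a compact convex set that contains the edge $[\mu,\mu']$ but not the vertex $\mu_*$. On each segment from $\mu_*$ to this edge, take the first point of that set. These points form a convex arc, which has finite length and on which $\rho=e$. Its endpoints are some $\tilde\mu\in[\mu_*,\mu]$ and $\tilde\mu'\in[\mu_*,\mu']$.

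Let $\gamma,\gamma'$ lie on the arc and have quantiles $t,t'$. The function $h_{\gamma'}-h_\gamma$ is non-negative at $t$ and non-positive at $t'$. Its Lipschitz constant is at most $(1-\alpha)^{-1}\|\gamma'-\gamma\|_{\rm TV}$. The point $\bar t$ in (9) lies between $t$ and $t'$, so
$$|\phi_k(\gamma')-\phi_k(\gamma)|\le(1-\alpha)^{-1}\|\gamma'-\gamma\|_{\rm TV}\,|t'-t|.$$
Sum this over finer and finer partitions of the arc. The arc has finite length in total variation, and the quantile is uniformly continuous on it. Hence the sums tend to zero, and
$$\phi_k(\mu)=\phi_k(\tilde\mu)=\phi_k(\tilde\mu')\le\phi_k(\mu').$$

Since the charges add up to $\rho$, it follows that $\phi_k(\mu')-\phi_k(\mu)$ lies between $0$ and $\rho(\mu')-\rho(\mu)$ for all $\mu,\mu'\in\mathcal F_\lambda$. Letting $\lambda\to0$ extends this to $\mathcal F$, which proves the claim. ∎

We close this section with consequences for equal margins, for the size of the violations, and for approximate versions of the axioms.

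**Corollary 3.8.** Assume (A).

(a) Let $F_i=F_j$, and let $\phi$ be a dependence consistent attribution that is equivariant under the exchange of institutions $i$ and $j$. Then $\phi_i=\phi_j$ on all of $\mathcal F$.

(b) If an attribution $\phi$ is not blind, then for every $K>0$ there exist models $\mu\le_{\rm sm}\mu'$ and an index $k$ with
$$\phi_k(\mu)-\phi_k(\mu')>K\big(\rho(\mu')-\rho(\mu)\big).$$

(c) Let $S$ and $S'$ have the same distribution, and let $\varepsilon>0$. Then there is a finite chain of models $\mu=\mu^0,\mu^1,\dots,\mu^n=\mu'$, with consecutive members comparable in $\le_{\rm sm}$, such that
$$\sum_{r=1}^n|\rho(\mu^r)-\rho(\mu^{r-1})|<\varepsilon .$$

(d) In the situation of (c), there is $\delta>0$ with the following property. If a map $\phi:\mathcal F\to\mathbb R^d$ satisfies $|\sum_k\phi_k-\rho|\le\delta$, and no supermodular increase lowers any $\phi_k$ by more than $\delta$, then $|\phi_k(\mu')-\phi_k(\mu)|<2\varepsilon$ for all $k$.

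*Proof.* Part (a). The exchange preserves the law of $S$, so by blindness it changes no charge. By equivariance it swaps $\phi_i$ and $\phi_j$.

Part (b). Suppose that the claim fails for some $K$. Then $-K\Delta\rho\le\Delta\phi_k\le(1+(d-1)K)\Delta\rho$ for all $k$ and all supermodular increases. Lemma 3.1(a) and Theorem 3.5(a) show that $\phi$ is blind.

Part (c). For $\eta\in\mathcal F$, let $\Phi(\eta)$ be the infimum of the displayed sum over all such chains from $\mu$ to $\eta$. It is finite, because one can pass through $M$. Appending one step to a chain shows that $\Phi$ satisfies (3) with $K=1$ for all supermodular increases. Lemma 3.1(a) and Theorem 3.5(a) give $\Phi(\mu')=\Phi(\mu)=0$.

Part (d). On each step of the chain in (c), $|\Delta\phi_k|\le|\Delta\rho|+(d+1)\delta$. Take $\delta=\varepsilon/(n(d+1))$. ∎

## 4 Examples

### 4.1 The Gaussian distribution

Let $Z$ be standard normal, and put $c_\alpha=\mathrm{ES}_\alpha(Z)$. In a centred Gaussian model with $\sigma^2=\operatorname{var}(S)>0$, the Euler rule for ES is
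$$\mathrm{MES}_k=c_\alpha\operatorname{cov}(Y_k,S)/\sigma .$$
For $d=2$, with standard deviations $\sigma_1,\sigma_2$ and correlation $r$,
$$\partial_r\mathrm{MES}_1=c_\alpha\,\sigma_1\sigma_2^2(\sigma_2+r\sigma_1)/\sigma^3 .$$
This is negative for $r<-\sigma_2/\sigma_1$. There is no conflict with the consistency of MES in [15], which concerns the copula of $(Y_k,S)$ and not that of the institutions.

Now let $d=3$ and $Y=(Z,Z,-Z)$. The third institution is a perfect hedge, and the total risk is $c_\alpha$. The charges are as follows.

| Attribution of ES | $\phi_1$ | $\phi_2$ | $\phi_3$ |
|---|---|---|---|
| Euler rule (MES) | $c_\alpha$ | $c_\alpha$ | $-c_\alpha$ |
| Shapley value | $2c_\alpha/3$ | $2c_\alpha/3$ | $-c_\alpha/3$ |
| Any symmetric, dependence consistent rule | $c_\alpha/3$ | $c_\alpha/3$ | $c_\alpha/3$ |

The first two rules are symmetric and charge unequal amounts, so they are not blind. By Theorem 3.6, neither is group consistent.

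The Shapley value does satisfy the condition in Definition 2.2(b) for single institutions. Indeed, if $\mu\le_{ij}\mu'$, the coalitions without $i$ keep their risk, and those with $i$ do not become less risky. So groups cannot be omitted from that definition.

The obstruction is invisible within the Gaussian family. For standard normal margins and $d\ge3$, consider
$$\phi_k=c_\alpha\Big(\frac\sigma d+\frac{\operatorname{cov}(Y_k,S)-\sigma^2/d}{2d}\Big).$$
These charges add up to $c_\alpha\sigma$ and distinguish between institutions. They are non-decreasing in every correlation, because the derivative of $\sigma$ in any correlation is $1/\sigma\ge1/d$. By Theorem 3.6, they have no dependence consistent extension to $\mathcal F$.

### 4.2 Two institutions and the Gini risk measure

Assumption (A) cannot be dropped. Let $d=2$, take standard normal margins, and let $\kappa(d\alpha)=2(1-\alpha)\,d\alpha$. If $Y^*$ is an independent copy of $Y$ and $S^*=s(Y^*)$, then
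$$\rho(\mu)=\mathbb E\max(S,S^*)=\mathbb E(S-S^*)_+=\int_{\mathbb R}p_\mu(x)\,dx,$$
where
$$p_\mu(x)=\mathbb P(Y_1-Y_1^*>x,\;Y_2-Y_2^*>-x).$$
The indicator of this event is supermodular in $Y$ for fixed $Y^*$, and in $Y^*$ for fixed $Y$. So $p_\mu(x)$ is non-decreasing in the concordance order. Therefore
$$\phi_1(\mu)=\int_{-1}^1p_\mu(x)\,dx,\qquad\phi_2=\rho-\phi_1$$
is a dependence consistent attribution.

It is not blind. Adding $\nu_{12}[b]$ to a model adds $b$ to its joint distribution function and to its joint survival function. With $f$ denoting the standard normal density, the derivative of $\phi_1$ at $\Pi$ in this direction is
$$2\int b(z)w(z)\,dz,\qquad w(z)=\int_{-1}^1f(z_1-x)f(z_2+x)\,dx .$$
The function $w$ is positive and tends to zero along each line $z_1+z_2=t$. Hence $(\partial_1-\partial_2)w\not\equiv0$, and the derivative is non-zero for some $b=(\partial_1-\partial_2)\gamma$. Such a perturbation does not change the law of $S$.

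### 4.3 Other risk measures, and CoES

Adding up does not force blindness by itself. Suppose that the margins have finite variances. Then the covariances $\operatorname{cov}(Y_k,S)$ are dependence consistent and add up to $\operatorname{var}(S)$. For $d\ge3$ they distinguish between institutions.

There is also a coherent example, for every $d\ge2$. Put $t=\mathbb ES$, which is constant on $\mathcal F$, and $V(\mu)=\mathbb E(S-t)_+^2$. The risk measure $\tilde\rho=t+\sqrt V$ is coherent [12]. Choose a non-zero $b\in C_c^\infty(J)$ supported in $\{s>t\}$ with $\mathcal Rb\equiv0$, and let $g=\partial_1\partial_2b$. For small $c>0$, both functions $(s-t)_+^2\pm cg$ are supermodular. Thus $\mu\le_{\rm sm}\mu'$ implies
$$c\,|\langle g,\mu'-\mu\rangle|\le V(\mu')-V(\mu)\le2\sqrt{V(M)}\,\big(\tilde\rho(\mu')-\tilde\rho(\mu)\big).$$
Start from equal charges $\tilde\rho/d$, and transfer the amount $\varepsilon\langle g,\mu\rangle$ from institution 2 to institution 1. For small $\varepsilon>0$ the result is dependence consistent. It is not blind, because $\langle g,\nu_{12}[b]\rangle=\int g^2>0$.

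Finally, ES-type contributions can be both consistent and informative if they need not add up. The CoES of the system given institution $k$, as defined in [15], equals
$$\mathrm{CoES}_{\alpha,\beta}(S\mid Y_k)=\min_t\Big\{t+\frac{\mathbb E\big[(S-t)_+\,1\{Y_k\ge\mathrm{VaR}_\alpha(Y_k)\}\big]}{(1-\alpha)(1-\beta)}\Big\}.$$
The integrand is a product of non-negative, non-decreasing supermodular functions, so it is supermodular. Hence these contributions are non-decreasing for $\le_{\rm sm}$. In the model $(Z,Z,-Z)$ they separate the hedge from the other two institutions.

## 5 Conclusions

One would like systemic risk contributions to add up to the risk of the system, to respond consistently to dependence, and to reflect each institution's position in the dependence structure. For the margins considered here, these three properties are incompatible for Expected Shortfall with $d\ge2$, and for every spectral risk measure with bounded spectrum with $d\ge3$.

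Any two of them can be achieved. The Euler rule and the Shapley value give up consistency, CoES gives up adding up, and the rules in Theorem 3.6(c) give up the third property. For contributions that add up to one of these risk measures, this answers the characterization question raised in [15]. It also shows that a regulator who wants dependence consistent charges that single out connected institutions must either give up exact adding up or change the measure of total risk.

Three questions remain open:

- For $d=2$, ES and the Gini risk measure behave differently, and we do not know exactly which spectral risk measures force blindness.
- Margins with atoms, as in credit portfolios, are not covered by our proofs.
- For $d\ge3$, the attributions that are consistent for single institutions but not for groups include the Shapley value, and they remain to be characterized.

## References

[1] C. Acerbi. Spectral measures of risk: a coherent representation of subjective risk aversion. *J. Banking Finance* 26 (2002), 1505–1518.

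[2] V. V. Acharya, L. H. Pedersen, T. Philippon and M. Richardson. Measuring systemic risk. *Rev. Financ. Stud.* 30 (2017), 2–47.

[3] T. Adrian and M. K. Brunnermeier. CoVaR. *Amer. Econ. Rev.* 106 (2016), 1705–1741.

[4] G. Alberti. Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh Sect. A* 123 (1993), 239–274.

[5] Ç. Ararat and Z. Feinstein. On the separability of vector-valued risk measures. arXiv:2407.16878, 2024.

[6] H. Assa and P. Liu. Factor risk measures. arXiv:2404.08475, 2024.

[7] F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.

[8] P. Csóka and M. Pintér. On the impossibility of fair risk allocation. *B.E. J. Theor. Econ.* 16 (2016), 143–158.

[9] G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.* 184 (2016), 1017–1039.

[10] M. Denault. Coherent allocation of risk capital. *J. Risk* 4 (2001), 1–34.

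[11] J. Dhaene, R. J. A. Laeven and Y. Zhang. Systemic risk: conditional distortion risk measures. *Insurance Math. Econom.* 102 (2022), 126–145.

[12] T. Fischer. Risk capital allocation by coherent risk measures based on one-sided moments. *Insurance Math. Econom.* 32 (2003), 135–146.

[13] G. Girardi and A. T. Ergün. Systemic risk measurement: multivariate GARCH estimation of CoVaR. *J. Banking Finance* 37 (2013), 3169–3180.

[14] Y. Guan, A. Tsanakas and R. Wang. An impossibility theorem on capital allocation. *Scand. Actuar. J.* 2023, no. 3, 290–302.

[15] G. Mainik and E. Schaanning. On dependence consistency of CoVaR and some other systemic risk measures. *Stat. Risk Model.* 31 (2014), 49–77. arXiv:1207.3464.

[16] A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks.* Wiley, 2002.

[17] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking Finance* 26 (2002), 1443–1471.

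[18] M. A. Sordo, A. J. Bello and A. Suárez-Llorens. Stochastic orders and co-risk measures under positive dependence. *Insurance Math. Econom.* 78 (2018), 105–113.

[19] N. Tarashev, C. Borio and K. Tsatsaronis. Attributing systemic risk to individual institutions. BIS Working Paper 308, 2010.

[20] D. Tasche. Capital allocation to business units and sub-portfolios: the Euler principle. arXiv:0708.2542, 2007.

[21] A. H. Tchen. Inequalities for distributions with given marginals. *Ann. Probab.* 8 (1980), 814–827.

[22] H. Thorisson. Transforming random elements and shifting random fields. *Ann. Probab.* 24 (1996), 2057–2064.

[23] H. P. Young. Monotonic solutions of cooperative games. *Internat. J. Game Theory* 14 (1985), 65–72.
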